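# ON THE STABILIZATION OF STRONG UNIQUENESS BY AUXILIARY VARIABLES IN LINEAR SEMI-INFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A strongly unique solution of a linear semi-infinite program can always be made stable under uniform perturbations of the data by rewriting the constraints with unbounded coefficients. If the system must be locally upper bounded (LUB) at the solution, such a rewriting may not exist. This paper shows that auxiliary variables remove the obstruction. Every problem with a strongly unique solution and a feasible set of dimension $n\geq 2$ is the exact projection of a problem with bounded gradients whose strong uniqueness is stable. It is enough to use $n(H+1)$ variables, where $H$ is the Hadwiger covering number of a section of the tangent cone at the solution. If that section is a 0/1 polytope, every stable LUB reformulation has at least as many variables as the section has vertices. Together with a recent bound of Gorodzha on $H$, this shows that the worst-case number of variables is $2^{n+o(n)}$, whereas $n(n+1)$ suffice for smooth sections. For fixed $n\geq 3$ we also find the worst-case order, $\varepsilon^{-(n-2)/2}$, of the number of variables needed to stabilize at once all the objectives in a $(1-\varepsilon)$-contraction of a base of the normal cone.

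## 1. INTRODUCTION

Let $T$ be an arbitrary index set, and consider the linear semi-infinite programming (LSIP) problem in $\mathbb{R}^n$

$$(1.1)\qquad P:\ \text{Inf } c'x\ \text{ s.t. } a_t'x\geq b_t,\ t\in T.$$

We write $\sigma$ for its constraint system and $F$ for its feasible set, and identify $P$ with $\pi=(a,b,c)$. A point $\overline{x}\in F$ is a *strongly unique* solution if, for some $\alpha>0$, we have $c'x\geq c'\overline{x}+\alpha\|x-\overline{x}\|$ on $F$. The problems with the same $n$ and $T$ form a space $\Pi$, in which a perturbation $(\Delta a,\Delta b,\Delta c)$ has size $\max\{\|\Delta c\|,\sup_t\|(\Delta a_t,\Delta b_t)\|\}$. Those with a strongly unique solution form the subset $\Pi_{SU}$. We call $\pi$ *stable* if $\pi\in\operatorname{int}\Pi_{SU}$.

The system $\sigma$ is *strong Slater* (SS) if some point satisfies all its constraints with slacks bounded away from zero. It is *upper bounded* (UB) if $\{a_t:t\in T\}$ is bounded. It is *locally upper bounded* (LUB) at $\overline{x}$ if, for some ball centered at $\overline{x}$, the gradients of the constraints whose hyperplanes meet that ball form a bounded set. The set of *implicit active constraints* at $\overline{x}$ is

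$$A(\overline{x}):=\{a\in\mathbb{R}^n:(a,a'\overline{x})\in\operatorname{cl}\{(a_t,b_t):t\in T\}\}.$$

Stability was characterized by Nürnberger [11] for continuous problems, and by Helbig and Todorov [9] for UB problems. Goberna, Lancho, Todorov and Vera de Serio [5] did so under the LUB condition, by means of $A(\overline{x})$. Further results for unbounded gradients are in [7]. All these works examine a given system. However, strong uniqueness depends only on $F$ and $c$, while stability depends on how $F$ is described. One may therefore ask whether an unstable problem can be rewritten as a stable one. The generic result of [6] does not answer this, because it perturbs the problem.

If unbounded coefficients are allowed, the device of [5, Example 7] always works. Let $\overline{x}$ be strongly unique, and represent $F$ by

$$(1.2)\qquad ka_t'x\geq kb_t-1,\quad (t,k)\in T\times\mathbb{N}.$$

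After a small perturbation the feasible set still contains $\overline{x}$, and letting $k\to\infty$ shows that it is contained in $F$. Hence the new problem is stable. But (1.2) has no implicit active constraints at $\overline{x}$, so the Karush-Kuhn-Tucker theory of [5] is lost. On the other hand, there are very simple problems for which no LUB representation is stable (Example 1).

This paper asks whether auxiliary variables can take the place of unbounded coefficients, and how many are needed. To our knowledge the question has not been considered before.

**Definition.** *A* lift *of $F$ is a linear system $\widehat{\sigma}$ in $\mathbb{R}^N$, with any index set and with solution set $\widehat{F}$, together with an affine map $L:\mathbb{R}^N\to\mathbb{R}^n$ such that $L(\widehat{F})=F$. Let $M$ be the linear part of $L$. The lift is* stable for $c$ *if the problem of minimizing $(M'c)'\xi$ subject to $\widehat{\sigma}$ is stable and $\widehat{\sigma}$ is LUB at its solution. We denote by $\operatorname{sd}(F,c)$ the least $N$ for which such a lift exists.*

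From now on $\overline{x}$ is a strongly unique solution of $P$ and $\dim F=n\geq2$. A feasible set of lower dimension can be regarded as a subset of its affine hull. Let $K$ be the closure of the cone $D(F,\overline{x})$ of feasible directions, and put

$$Z:=\{x\in K:c'x=1\}.$$

By strong uniqueness, $Z$ is a compact convex set of dimension $d:=n-1$. Its *Hadwiger covering number* $H(Z)$ is the least number of smaller positive homothets of $Z$ that cover it. We prove that

$$\operatorname{sd}(F,c)\leq n\,(H(Z)+1),$$

with a lift which is even UB (Theorem 1). Conversely, if $Z$ is a 0/1 polytope, then $\operatorname{sd}(F,c)$ is at least its number of vertices, with equality when $F$ is a polyhedron (Theorem 2). Thus minimizing $s$ subject to $s\geq\|z\|_\infty$, a linear program with only $2(n-1)$ constraints, requires exactly $2^{n-1}$ variables. By a recent theorem of Gorodzha [8], no LSIP problem requires more than $2^{n+o(n)}$.

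Lifts have mostly been studied as a way of shortening the description of a convex set (see [4]). The closest work we know is that of Kaibel and Walter [10], who bound from below the number of facets of a *simple* polytope projecting onto a given polytope. Here we count variables and allow infinitely many constraints, and stability is a weaker requirement than simplicity of the optimal vertex. The sign pattern in Lemma 3 is reminiscent of the least element theory of Cottle and Veinott [3]. Arguments with nested polyhedra, as in Proposition 2, are customary in the theory of lifts.

Our notation is as follows. The convex hull and the convex conical hull of $X$ are $\operatorname{conv}X$ and $\operatorname{cone}X$. We put $X^+:=\{a:a'x\geq0\ \forall x\in X\}$ and $X^\circ:=\{\nu:\nu'z\leq1\ \forall z\in X\}$. The norm is Euclidean unless otherwise stated, $\mathbf{1}$ is the vector of ones, and vector inequalities are componentwise. Objects associated with a lift carry a hat. Finite index sets are admitted, the quoted results being valid for them too.

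Section 2 contains the preliminary results. Section 3 constructs stable lifts, and Section 4 gives the lower bound and the worst-case rate. Section 5 deals with lifts which are stable for many objectives at once.

## 2. LIFTS AND IMPLICIT ACTIVE CONSTRAINTS

A problem satisfies the *Extended Nürnberger* (EN) condition at a feasible point $x$ if $c\in\operatorname{cone}A(x)$ and every subset of $A(x)$ whose conical hull contains $c$ spans the whole space. By Carathéodory's theorem, this is equivalent to the definition in [5]. The next statement collects [5, Propositions 3 and 11, Theorem 3], and holds for any LSIP problem.

**Proposition 1.** *Let $\sigma$ be LUB at $x\in F$.*

*(i) If $\sigma$ is SS, then $D(F,x)^+=\operatorname{cone}A(x)$.*

*(ii) $\pi$ is stable, with solution $x$, if and only if $\sigma$ is SS and the EN condition holds at $x$.*

The SS condition is a hypothesis in [5, Theorem 3]. It is necessary in (ii) because a stable problem remains consistent when a small positive constant is added to every $b_t$.

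**Example 1.** ***No stable LUB representation:*** Let $n\geq3$, $F=\{(s,z):s\geq\|z\|\}$ and $c\in\operatorname{int}F^+$. Then $c$ is the sum of two vectors lying on extreme rays of $F^+$. If a representation of $F$ is SS and LUB at the origin, both rays meet $A(0)$ by Proposition 1(i), so the EN condition fails. Hence $\operatorname{sd}(F,c)>n$ for every such $c$.

**Lemma 1.** *Let a lift be stable for $c$, let $\overline{\xi}$ be the solution of the lifted problem, and put $\widehat{K}:=\operatorname{cl}D(\widehat{F},\overline{\xi})$. Then $M\widehat{K}=K$ and $\widehat{K}^+=\operatorname{cone}\widehat{A}(\overline{\xi})$.*

**Proof:** We have $L(\overline{\xi})=\overline{x}$, so $M$ maps $D(\widehat{F},\overline{\xi})$ onto $D(F,\overline{x})$. Thus $M\widehat{K}$ is a dense subset of $K$. It is closed because strong uniqueness gives $c'M\xi\geq\alpha\|\xi\|$ on $\widehat{K}$, for some $\alpha>0$. The second equality follows from Proposition 1. $\square$

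For the constructions, fix $e\in\operatorname{int}K$ with $c'e=1$. Choose affine coordinates $x=(s,z)\in\mathbb{R}\times\mathbb{R}^d$ in which $\overline{x}=0$, $c'x=s$ and $e=(1,0)$. Then $Z$ is identified with a convex body in $\mathbb{R}^d$ having the origin in its interior, and

$$F\subset K=\{(s,z):s\geq0,\ z\in sZ\},\qquad K^+=\{\alpha(1,-\nu):\alpha\geq0,\ \nu\in Z^\circ\}.$$

**Lemma 2.** *For every $\lambda>1$ there is $\gamma>0$ such that, after deleting trivial constraints and re-scaling the others, $\sigma$ takes the form*

$$(2.1)\qquad s-\nu_t'z\geq-\beta_t,\ \ t\in T_0;\qquad\quad a_t'x\geq b_t,\ \ t\in T_1,$$

*where $\nu_t\in\lambda Z^\circ$ and $\beta_t\geq0$ for $t\in T_0$, while $\|a_t\|=1$ and $b_t\leq-\gamma$ for $t\in T_1$.*

**Proof:** Normalize so that $\|a_t\|=1$ for all $t$. Since $0\in F$, we have $b_t\leq0$. The set
$$O:=\{\alpha(1,-\nu):\alpha>0,\ \nu\in\operatorname{int}(\lambda Z^\circ)\}$$
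is open and contains $K^+\setminus\{0\}$. If $b_{t_k}\to0$ and $a_{t_k}\to a$, then $\|a\|=1$ and $a'x\geq0$ on $F$, so $a\in O$. By compactness, there is $\gamma>0$ such that $a_t\in O$ whenever $b_t>-\gamma$. Let $T_0$ consist of these indices, and divide each of the corresponding constraints by its coefficient of $s$. $\square$

The next criterion allows infinitely many gradients, provided that they vary infinitely only in coordinates in which they all have the same sign.

**Lemma 3.** *Let $r\geq0$, $\delta>0$ and $\gamma>0$. Let $U\subset\mathbb{R}^r$ be a finite set in which any $r$ or fewer distinct elements are linearly independent. Consider a UB system in the variables $(s,p,y)\in\mathbb{R}\times\mathbb{R}^r\times\mathbb{R}^m$ consisting of*

*(a) the constraints $y_j\geq0$, $j=1,\dots,m$;*

*(b) constraints $s-u'p-w'y\geq-\beta$, with $u\in U$, $w\geq\delta\mathbf{1}$ and $\beta\geq0$;*

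*(c) constraints whose right-hand sides are at most $-\gamma$.*

*If $q<\delta\mathbf{1}$ and the origin minimizes $s-q'y$ subject to this system, then the corresponding problem is stable.*

**Proof:** Take $s>0$ small, $p=0$, and $y$ a much smaller positive multiple of $\mathbf{1}$. Since the gradients are bounded, this point shows that the system is SS. As the origin is optimal, Proposition 1(i) gives $(1,0,-q)\in\operatorname{cone}A(0)$.

The constraints (c) contribute nothing to $A(0)$. So every element of $A(0)$ is either some $(0,0,e_j)$, with $e_j$ a unit coordinate vector, or has the form $(1,-u,-w)$ with $u\in U$ and $w\geq\delta\mathbf{1}$. Consider any representation

$$(1,0,-q)=\sum_l\lambda_l(1,-u_l,-w_l)+\sum_j\mu_j(0,0,e_j),\qquad\lambda_l>0,\ \mu_j\geq0.$$

Then $\sum_l\lambda_l=1$ and $\mu=\sum_l\lambda_lw_l-q>0$, so all the vectors $(0,0,e_j)$ occur. Moreover $\sum_l\lambda_lu_l=0$, so there are more than $r$ distinct $u_l$, and they span $\mathbb{R}^r$. Since $(1,0)=\sum_l\lambda_l(1,-u_l)$, the vectors $(1,-u_l)$ span $\mathbb{R}^{1+r}$. Thus the vectors occurring in the representation span the whole space. The EN condition holds, and Proposition 1(ii) applies. $\square$

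## 3. CONSTRUCTION OF STABLE LIFTS

We need an elementary property of nets.

**Lemma 4.** *Let $S=-S$ be a convex body in $\mathbb{R}^d$, let $r>0$, and let $G$ be a finite set with $z+2rS\subset G+rS$. Then $z\in\operatorname{conv}\,(G\cap(z+3rS))$.*

**Proof:** Given $a\neq0$, let $w$ maximize $a'w$ on $S$, and choose $g\in G$ with $z+2rw-g\in rS$. Then $g\in z+3rS$ and $a'(g-z)\geq r\,a'w>0$. Hence no hyperplane strictly separates $z$ from $G\cap(z+3rS)$. $\square$

The idea of the next proof is to replace each gradient $\nu_t$ by several nearby vectors $u$, taken from a finite set in general position. The errors $\nu_t-u$ are transferred to new nonnegative variables, and a covering of $Z$ lets us give all their coefficients the same sign.

**Theorem 1.** *Let $\overline{x}$ be a strongly unique solution of $P$, with $\dim F=n\geq2$. Then $F$ has a UB lift with $n(H(Z)+1)$ variables which is stable for $c$. If $T$ is finite, this lift has finitely many constraints.*

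**Proof:** *Choice of the constants.* Put $H:=H(Z)$. Take $\theta\in\,]0,1[$ and $g_1,\dots,g_H\in\mathbb{R}^d$ such that $Z\subset\bigcup_i(g_i+\theta Z)$. Fix $\lambda>1$ with $\lambda\theta<1$, put $\eta:=(1-\lambda\theta)/2$, and write $\sigma$ in the form (2.1). If $z\in g_i+\theta Z$ and $\nu\in\lambda Z^\circ$, then $\nu'z\leq\nu'g_i+1-2\eta$. Therefore

$$(3.1)\qquad z\in g_i+\theta Z,\quad t\in T_0,\quad\nu_t'g_i\leq\eta\quad\Longrightarrow\quad\nu_t'z\leq1-\eta.$$

Let $v_1,\dots,v_n$ be the vertices of a simplex in $\mathbb{R}^d$ containing $Z$, and define

$$R:=\max\{|\nu'g_i|:\nu\in\lambda Z^\circ,\ 1\leq i\leq H\},\qquad\tau:=\frac{\eta}{\eta+R},\qquad\delta:=\frac{\tau\eta}{2}.$$

Choose $\rho>0$ such that $\rho\|v_j-\tau g_i\|\leq\delta$ for all $i,j$.

Take a finite set $U\subset\mathbb{R}^d$ such that every point at distance at most $2\rho/3$ from $\lambda Z^\circ$ is at distance less than $\rho/3$ from $U$. By compactness, this property survives small displacements of the points of $U$. So we may assume that any $d$ or fewer of them are linearly independent. By Lemma 4,

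$$(3.2)\qquad\nu_t\in\operatorname{conv}U_t,\quad\text{where }U_t:=\{u\in U:\|u-\nu_t\|\leq\rho\},\ t\in T_0.$$

*The lift.* For $t\in T_0$, $u\in U_t$, $1\leq i\leq H$ and $1\leq j\leq n$, put

$$h_{ij}(t,u):=\tau u'g_i+(\nu_t-u)'v_j=\tau\nu_t'g_i+(\nu_t-u)'(v_j-\tau g_i),$$

and $w_{ij}(t,u):=\max\{h_{ij}(t,u),\delta\}$. The second expression gives $h_{ij}(t,u)\geq\tau\nu_t'g_i-\delta$, whence

$$(3.3)\qquad0\leq w_{ij}(t,u)-h_{ij}(t,u)\leq\tau\max\{0,\eta-\nu_t'g_i\}\leq\eta.$$

The variables are $s\in\mathbb{R}$, $p\in\mathbb{R}^d$ and $y=(y_{ij})\in\mathbb{R}^{Hn}$, which makes $n(H+1)$ in all. Let

$$L(s,p,y):=\Big(s,\ p+\tau\sum_{i,j}y_{ij}\,g_i\Big),$$

and let $\widehat{\sigma}$ be the system

$$(3.4)\qquad\begin{cases}y\geq0,\\[2pt] s-u'p-\sum_{i,j}w_{ij}(t,u)\,y_{ij}\geq-\beta_t,&t\in T_0,\ u\in U_t,\\[2pt] a_t'L(s,p,y)\geq b_t,&t\in T_1.\end{cases}$$

It is UB, and it is finite if $T$ is.

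*The inclusion $L(\widehat{F})\subset F$.* Let $(s,p,y)\in\widehat{F}$ and $t\in T_0$. Since $y\geq0$, the constraints indexed by $(t,u)$ remain true with $h_{ij}$ in place of $w_{ij}$. By (3.2), $\nu_t=\sum_{u\in U_t}\chi_uu$ for some convex weights $\chi_u$, and then $\sum_u\chi_uh_{ij}(t,u)=\tau\nu_t'g_i$. Averaging those constraints with these weights gives

$$s-\nu_t'\Big(p+\tau\sum_{i,j}y_{ij}g_i\Big)\geq-\beta_t.$$

The constraints indexed by $T_1$ are imposed directly. Hence $L(s,p,y)\in F$.

*The inclusion $F\subset L(\widehat{F})$.* The origin belongs to $\widehat{F}$. Any other $(s,z)\in F$ has $s>0$ and $z/s\in Z$. Choose $i$ such that $z/s\in g_i+\theta Z$, and write

$$z=\sum_jy_{ij}v_j,\qquad y_{ij}\geq0,\qquad\sum_jy_{ij}=s.$$

Put $y_{kj}:=0$ for $k\neq i$, and $p:=z-\tau sg_i$. Then $L(s,p,y)=(s,z)$, so only the second group of constraints in (3.4) has to be checked. For $t\in T_0$ and $u\in U_t$,

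$$u'p+\sum_jh_{ij}(t,u)y_{ij}=u'z-\tau s\,u'g_i+\tau s\,u'g_i+(\nu_t-u)'z=\nu_t'z.$$

If $\nu_t'g_i>\eta$, then $w_{ij}(t,u)=h_{ij}(t,u)$ for all $j$ by (3.3). The constraint then reads $s-\nu_t'z\geq-\beta_t$, which is true. If $\nu_t'g_i\leq\eta$, then (3.3) and (3.1), the latter applied to $z/s$, give

$$u'p+\sum_jw_{ij}(t,u)y_{ij}\leq\nu_t'z+\eta s\leq s\leq s+\beta_t.$$

Thus $(s,p,y)\in\widehat{F}$.

*Stability.* The lifted objective is $s$. The origin minimizes it on $\widehat{F}$ because $L(\widehat{F})=F$. Lemma 3, with $r=d$ and $q=0$, completes the proof. $\square$

It is classical that $H(Z)=d+1$ when $Z$ is smooth, i.e., when each of its boundary points lies on a unique supporting hyperplane (see [2]). We obtain the following bound, which applies in particular to Example 1.

**Corollary 1.** *If $Z$ is smooth, then $\operatorname{sd}(F,c)\leq n(n+1)$.*

## 4. A LOWER BOUND AND THE WORST CASE

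For ordinary linear programs there is an obvious stable lift, with one variable for each extreme ray of $K$.

**Lemma 5.** *If $F$ is a polyhedron and $Z$ has $m$ vertices, then $F$ has a lift with $m$ variables which is stable for every objective in $\operatorname{int}K^+$.*

**Proof:** The set $F$ is the intersection of $\overline{x}+K$ with finitely many half-spaces containing $\overline{x}$ in their interiors. Put $L(y):=\overline{x}+\sum_vy_vv$, where $v$ runs over the vertices of $Z\subset\mathbb{R}^n$. Impose $y\geq0$, and require $L(y)$ to lie in those half-spaces. This is a finite SS system with $L(\widehat{F})=F$, and $\widehat{A}(0)$ consists of the unit coordinate vectors. Every $c_1\in\operatorname{int}K^+$ has $M'c_1>0$, so the EN condition holds. $\square$

For a single objective this lift can be very wasteful. For instance, a problem whose active gradients are in general position together with $c$ is already stable. The next result gives a large class of problems for which the lift cannot be improved, even with infinitely many constraints. By a *0/1 polytope* we mean a set affinely isomorphic to the convex hull of a subset of $\{0,1\}^k$, for some $k$.

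**Theorem 2.** *If $Z$ is a 0/1 polytope with $m$ vertices, then $\operatorname{sd}(F,c)\geq m$. Equality holds if $F$ is a polyhedron.*

**Proof:** The last statement follows from the first one and Lemma 5. Consider a lift in $\mathbb{R}^N$ which is stable for $c$, with solution $\overline{\xi}$. By Lemma 1, for each vertex $v$ of $Z\subset\mathbb{R}^n$ we can choose $\widehat{v}\in\widehat{K}$ with $M\widehat{v}=v$. We shall prove that these $m$ vectors are linearly independent.

Suppose not, and take a relation

$$\sum_{v\in V}\mu_v\widehat{v}=0,\qquad\mu_v\neq0,$$

whose nonempty support $V$ is minimal. No $\widehat{v}$ is zero, so $V$ has at least two elements. Since $Z$ is a 0/1 polytope lying in the hyperplane $c'x=1$, there is $\ell\in\mathbb{R}^n$ such that $\ell'v\in\{0,1\}$ for every vertex $v$, and both values occur on $V$. Split $V$ accordingly into the nonempty sets $V_0$ and $V_1$.

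Both $\ell$ and $c-\ell$ belong to $K^+$. Hence $M'\ell$ and $M'(c-\ell)$ belong to $\widehat{K}^+=\operatorname{cone}\widehat{A}(\overline{\xi})$. Write them as combinations, with strictly positive coefficients, of finite sets $J_0$ and $J_1\subset\widehat{A}(\overline{\xi})$, respectively. Their sum is $M'c$, so the EN condition implies that $J_0\cup J_1$ spans $\mathbb{R}^N$.

For $v\in V_0$ we have $(M'\ell)'\widehat{v}=0$, while $a'\widehat{v}\geq0$ for each $a\in J_0$. Thus $\widehat{v}$ is orthogonal to $J_0$. Likewise, $\widehat{v}$ is orthogonal to $J_1$ for $v\in V_1$. Consequently the vector

$$\sum_{v\in V_0}\mu_v\widehat{v}=-\sum_{v\in V_1}\mu_v\widehat{v}$$

is orthogonal to $J_0\cup J_1$, and so it is zero. This contradicts the minimality of $V$. Therefore $N\geq m$. $\square$

**Example 2.** ***The maximum norm:*** For the problem

$$\text{Inf } s\ \text{ s.t. } -s\leq z_i\leq s,\quad i=1,\dots,n-1,$$

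the section $Z$ is a cube, so $\operatorname{sd}(F,c)=2^{n-1}$. If the constraints are replaced by $s\geq\|z\|_p$, with $1<p<\infty$, then Corollary 1 gives $\operatorname{sd}(F,c)\leq n(n+1)$, although for $n\geq3$ the feasible set is no longer a polyhedron.

Let $H_d$ be the maximum of $H(Z)$ over the $d$-dimensional convex bodies. Hadwiger conjectured that $H_d=2^d$. The classical estimate is $H_d=O(4^d\sqrt{d}\log d)$ (see [2]), and the recent preprint of Gorodzha [8] proves that $H_d=2^{d+o(d)}$. The latter result is used only in the last assertion of the next corollary, which follows from Theorem 1 and Example 2.

**Corollary 2.** *For $n\geq2$, let $N_n$ be the supremum of $\operatorname{sd}(F,c)$ over all LSIP problems with a strongly unique solution and $\dim F=n$. Then*

$$2^{n-1}\leq N_n\leq n\,(H_{n-1}+1),$$

*and the same bounds hold if only ordinary linear programs are considered. In particular, $N_n=2^{n+o(n)}$.*

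We do not know the exact value of $N_n$. Hadwiger's conjecture would leave only a factor of order $n$ between the two bounds.

## 5. SIMULTANEOUS STABILIZATION OF SEVERAL OBJECTIVES

Theorem 1 gives no estimate of the size of the perturbations which the lift tolerates. We now prescribe a range of objectives in advance. Recall that $\operatorname{int}K^+$ is the set of objectives for which $\overline{x}$ is strongly unique. For $C\subset\operatorname{int}K^+$, let $\operatorname{sd}(F,C)$ be the least number of variables of a single lift which is stable for every element of $C$.

**Proposition 2.** *Let $C\subset\operatorname{int}K^+$ be nonempty and convex. If a lift in $\mathbb{R}^N$ is stable for every element of $C$, then there are $x_1,\dots,x_N\in\mathbb{R}^n$ such that $K\subset\operatorname{cone}\{x_1,\dots,x_N\}$ and $c_1'x_l>0$ for all $c_1\in C$ and all $l$.*

**Proof:** For each $c_1\in C$ the optimal set of the lifted problem is $\widehat{F}\cap L^{-1}(\overline{x})$. So all these problems have the same solution $\overline{\xi}$. Fix $c_0\in C$. By the EN condition there is a basis $J\subset\widehat{A}(\overline{\xi})$ of $\mathbb{R}^N$ with $M'c_0\in\operatorname{cone}J$.

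Again by the EN condition, no point of $M'C$ lies on the boundary of $\operatorname{cone}J$. As $M'C$ is connected, it is contained in $\operatorname{int}\operatorname{cone}J$. Let $\xi_1,\dots,\xi_N$ be the basis dual to $J$, and put $x_l:=M\xi_l$. Then $c_1'x_l=(M'c_1)'\xi_l>0$ for $c_1\in C$. Moreover $\widehat{K}\subset J^+=\operatorname{cone}\{\xi_1,\dots,\xi_N\}$, and Lemma 1 gives the required inclusion. $\square$

**Corollary 3.** *A lift which is stable for every objective in $\operatorname{int}K^+$ can exist only if $K$ is polyhedral. If $F$ is a polyhedron, then $\operatorname{sd}(F,\operatorname{int}K^+)$ equals the number of extreme rays of $K$.*

**Proof:** For $C=\operatorname{int}K^+$, Proposition 2 gives $K\subset\operatorname{cone}\{x_1,\dots,x_N\}\subset C^+=K$. Now apply Lemma 5. $\square$

Nevertheless, one can always come arbitrarily close to the whole of $\operatorname{int}K^+$. Take as $e$ the centroid of $Z$. In the coordinates of Section 2, put

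$$C_\varepsilon:=\{(1,-q):q\in(1-\varepsilon)Z^\circ\},\qquad0<\varepsilon<1.$$

This is the base $\{c_1\in K^+:c_1'e=1\}$ of $K^+$, contracted towards $c$ by the factor $1-\varepsilon$. Up to positive multiples, these sets exhaust $\operatorname{int}K^+$ as $\varepsilon\downarrow0$.

We shall use the following theorem of Arya, da Fonseca and Mount [1]. There is an absolute constant $\kappa_0$ such that, for $d\geq2$ and $0<\varepsilon\leq1$, every convex body $Z\subset\mathbb{R}^d$ with centroid at the origin is covered by at most $\kappa_0^d\,\varepsilon^{-(d-1)/2}$ sets $z_l+S_l$, where each $S_l=-S_l$ is a convex body and $z_l+2S_l\subset(1+\varepsilon)Z$.

**Theorem 3.** *There is an absolute constant $\kappa$ such that, for every problem with a strongly unique solution and $\dim F=n\geq3$, and every $\varepsilon\in\,]0,1[$,*

$$\operatorname{sd}(F,C_\varepsilon)\leq\kappa^n\,\varepsilon^{-(n-2)/2}.$$

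*The lift can be taken to be UB. For $F=\{(s,z):s\geq\|z\|\}$ and $c=(1,0)$, we have $\operatorname{sd}(F,C_\varepsilon)\geq2\,(2\varepsilon)^{-(n-2)/2}$.*

**Proof:** Put $\omega:=\varepsilon/2$, and take the covering just described with $\omega$ in place of $\varepsilon$. For each $l$, let $G_l$ be a maximal subset of $z_l+\frac{11}{9}S_l$ whose points are at mutual distances greater than $\frac19$ in the norm with unit ball $S_l$. Comparing volumes gives $|G_l|\leq23^d$. Let $g_1,\dots,g_m$ be the points of $\bigcup_lG_l$. They all lie in $(1+\omega)Z$, and $m+1\leq\kappa^n\varepsilon^{-(n-2)/2}$ for a suitable absolute constant $\kappa$.

Let $z\in Z$, say $z\in z_l+S_l$. By Lemma 4 with $r=\frac19$, we can write $z=\sum_j\alpha_jg_j$ as a convex combination of points $g_j\in z+\frac13S_l$. These points satisfy

$$(5.1)\qquad z\pm3(g_j-z)\in z_l+2S_l\subset(1+\omega)Z.$$

Put $\lambda:=(1+2\omega)/(1+\omega)$ and $\delta:=1-\omega$. We claim that

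$$(5.2)\qquad\sum_j\alpha_j\max\{\nu'g_j,\delta\}\leq\max\{\nu'z,1\}\quad\text{for all }\nu\in\lambda Z^\circ.$$

Indeed, with $h:=1-\nu'z$, (5.1) gives $|\nu'(g_j-z)|\leq(2\omega+h)/3$ for the points occurring in the combination. If $h\geq\omega$, this bound is at most $h$. Then $\nu'g_j\leq1$, and (5.2) follows. If $h<\omega$, the bound is at most $\omega$, so $\delta-\nu'g_j\leq h$. Then

$$\max\{\nu'g_j,\delta\}\leq\nu'g_j+\max\{h,0\},$$

and averaging gives (5.2) again.

Write $\sigma$ in the form (2.1) for this $\lambda$. Let $L(s,y):=(s,\sum_jy_jg_j)$, and consider the UB system

$$\begin{cases}y\geq0,\\[2pt] s-\sum_j\max\{\nu_t'g_j,\delta\}\,y_j\geq-\beta_t,&t\in T_0,\\[2pt] a_t'L(s,y)\geq b_t,&t\in T_1.\end{cases}$$

Clearly $0\in\widehat{F}$ and $L(\widehat{F})\subset F$. Conversely, let $(s,z)\in F$ with $s>0$, and put $y:=s\alpha$, where $\alpha$ is the vector of weights associated with $z/s$. Then $L(s,y)=(s,z)$, and (5.2) yields

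$$\sum_j\max\{\nu_t'g_j,\delta\}\,y_j\leq\max\{\nu_t'z,s\}\leq s+\beta_t,\qquad t\in T_0.$$

Hence $L(\widehat{F})=F$.

For $(1,-q)\in C_\varepsilon$, the lifted objective is $s-\sum_j(q'g_j)y_j$. It is minimized at the origin, and

$$q'g_j\leq(1-2\omega)(1+\omega)<\delta.$$

Lemma 3, with $r=0$, shows that the lift is stable for $(1,-q)$. This proves the upper bound.

For the lower bound, $Z$ is the Euclidean unit ball. Apply Proposition 2 to $C_\varepsilon$. Since $c\in C_\varepsilon$, we may scale the resulting vectors so that $x_l=(1,v_l)$. Then

$$Z\subset\operatorname{conv}\{v_1,\dots,v_N\}\qquad\text{and}\qquad\|v_l\|\leq(1-\varepsilon)^{-1}.$$

Every unit vector $u\in\mathbb{R}^d$ satisfies $u'v_l\geq1$ for some $l$. So the unit sphere is covered by $N$ caps of angular radius $\varphi:=\arccos(1-\varepsilon)$. Each cap has normalized measure at most

$$\tfrac12\sin^{d-1}\varphi\leq\tfrac12(2\varepsilon)^{(d-1)/2}.$$

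Therefore $N\geq2(2\varepsilon)^{-(d-1)/2}$, which is the stated bound because $d=n-1$. $\square$

**Example 3.** ***One objective against many:*** Let $F$ be the circular cone in $\mathbb{R}^3$. No objective in $\operatorname{int}F^+$ admits a stable LUB formulation in three variables (Example 1), and each of them admits one in twelve variables (Corollary 1). A single lift serving all of $C_\varepsilon$ requires, and can be built with, a number of variables of order $\varepsilon^{-1/2}$ (Theorem 3). No lift serves all of $\operatorname{int}F^+$ (Corollary 3). In contrast, the non-LUB system (1.2) is stable for all these objectives without any auxiliary variable.
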